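# How many shots distinguish the all-to-all QSSEP from the classical SSEP?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many measurement shots are needed to tell a melting domain wall in the all-to-all quantum symmetric simple exclusion process (QSSEP) from its classical counterpart. All shots use the same noise realization, which the observer does not know. For $L\to\infty$ sites, at fixed filling in $(0,1)$ and fixed time $t\in(0,\infty]$, we compute the limiting total variation distance between the quantum and classical records. If only the charge of the initially filled region is recorded, the threshold is of order $L$ shots. If all occupations are recorded, it is of order $\sqrt L$. With $\kappa\sqrt L$ such snapshots the distance tends to $\operatorname{erf}(\kappa\sigma(t)/4)$, where $\sigma(t)=1-2t/(e^{2t}-1)$ at half filling. This holds although the snapshot distribution of a typical realization is asymptotically singular with respect to the classical one. We also show that $o(\sqrt{L/\log L})$ adaptive runs, with Slater-determinant inputs and occupation measurements in arbitrary single-particle bases, cannot tell frozen noise from resampled noise.

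## 1. Introduction

Transport in a noisy quantum system is often well described by a classical stochastic process. The QSSEP, in which free fermions hop with Brownian amplitudes, is a standard model for examining this reduction [2, 3]. Its noise average is the classical SSEP, whereas each realization of the closed system evolves unitarily and remains coherent.

Several works indicate that the average is hardly needed. In boundary-driven steady states, the leading large deviations of a typical realization are classical [4–6]. McCulloch reached the same conclusion for transient charge transfer on the chain, using macroscopic fluctuation theory [7]. For all-to-all hopping, Bernard, Piroli and Scopa [1] described domain-wall melting through a Jacobi process. They found that the quantum and classical cumulant generating functions of the charge, taken per site, differ by $O(1/L)$ at any fixed time.

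These comparisons do not determine whether an experimenter could tell the two processes apart. Albert et al. [6] pointed out that subleading quantum corrections become observable if the noise is frozen, that is, replayed identically from one shot to the next. How many shots does this take, and what should be measured?

In this work we answer the question for the protocol of Ref. [1]. At fixed filling in $(0,1)$ and fixed $t\in(0,\infty]$, we prove the following hierarchy.

| Data available to the observer | Shots needed |
|---|---|
| Charge of the initially filled region | order $L$ |
| All occupations | order $\sqrt L$ |
| All occupations, and the noise realization | one |

In the first two cases we obtain the entire crossover function. We then show that adaptive choices of Slater-determinant inputs and single-particle measurement bases can improve on $\sqrt L$ by at most a factor of order $\sqrt{\log L}$.

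The scale $\sqrt L$, and tests based on pairwise overlaps, are familiar from the testing of product distributions [8]. The difficulty here is to show that nothing does better. The quantum distribution is determinantal, and its many-site correlations make it nearly singular with respect to the classical one. We prove that these correlations give no asymptotic advantage when the noise is unknown. The main tool is a moment inequality for harmonic combinations of minors of a random projection.

The contrast between known and unknown devices was discussed for boson sampling in Refs. [9, 10], and decoding snapshots against known candidate states is studied in Ref. [11]. Ref. [12] gives sharp single-copy bounds for testing fermionic Gaussian states against the maximally mixed state, for alternatives close to that state. Our states are pure, and our reference state is out of equilibrium.

*Outline* — Sec. 2 defines the experiments and states the results. Sec. 3 treats charge measurements. Sec. 4 proves the moment inequality, which Sec. 5 applies to snapshots. Adaptive protocols are considered in Sec. 6, and Sec. 7 lists open questions. Three appendices contain the auxiliary limit theorems.

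## 2. Setup

### 2.1. The model and the two experiments

As in Ref. [1], the single-particle propagator on $L$ sites solves
$$
dU=-i\,dW\,U-\tfrac12U\,dt,\qquad U(0)=\mathbf 1,\qquad dW_{xy}\,dW_{zw}=\delta_{xw}\delta_{yz}\,\frac{dt}{L},
$$
with $dW$ Hermitian. By $t=\infty$ we mean that $U$ is Haar distributed.

Initially the block $A=\{1,\dots,M\}$ is filled and its complement $B$ is empty. We write $m_A=M$ and $m_B=L-M$. The state at time $t$ is a Slater determinant with correlation matrix $\Gamma=U\Gamma(0)U^\dagger$, where $\Gamma(0)$ projects onto $A$. Principal submatrices are denoted $\Gamma_S$.

A *snapshot* measures all occupations $\eta_x\in\{0,1\}$. It returns a set $S$ of $M$ sites with probability $p_U(S)=\det\Gamma_S$. The average $P=\mathbb E\,p_U$ is the law of the classical SSEP on the complete graph with hopping rate $1/L$ [1, Sec. 5]. The records of $k$ shots therefore have the laws
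$$
Q_k=\mathbb E\big[p_U^{\otimes k}\big]\quad\text{(frozen noise)},\qquad P^{\otimes k}\quad\text{(classical process, or resampled noise)}.
$$
We denote by $\pi_U$ the law of the charge $n=|S\cap A|$ under $p_U$, and put $\pi=\mathbb E\,\pi_U$.

Laws are compared in total variation distance $d_{\rm TV}\in[0,1]$. For two equally likely hypotheses, the best test succeeds with probability $(1+d_{\rm TV})/2$.

### 2.2. Main results

Except in Theorem 4, we fix $\theta=M/L\in(0,1)$ and $t\in(0,\infty]$ and let $L\to\infty$. Put $\theta_A=\theta$, $\theta_B=1-\theta$ and $\gamma=\theta(1-\theta)$. The mean densities of the blocks are
$$
\rho_A=\theta+(1-\theta)e^{-t},\qquad \rho_B=\theta(1-e^{-t}).
$$
Define
$$
v(t)=\gamma(1-4\gamma)(e^{-t}-e^{-2t})+\gamma^2\big[1+(2t-1)e^{-2t}\big],\qquad
w(t)=2\int_0^te^{-2(t-u)}v(u)\,du,
$$
with $v(\infty)=w(\infty)=\gamma^2$. To leading order, $Lv$ is the classical variance of the charge, and $w$ is the variance over the noise of its quantum expectation. Finally, for $\alpha=A,B$, let
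$$
r_\alpha=1-\frac{v}{\theta_\alpha\rho_\alpha(1-\rho_\alpha)},\qquad
\sigma(t)=\Big(\frac{r_A^2}{\theta_A}+\frac{r_B^2}{\theta_B}\Big)^{1/2}.
$$
All of $v,w,r_A,r_B$ are positive (Appendix A). One has $\sigma(\infty)=1$ at every filling, and $\sigma(t)=1-2t/(e^{2t}-1)$ at $\theta=1/2$.

For $x$ in block $\alpha$, set $\chi_x=(\eta_x-\rho_\alpha)/\sqrt{\rho_\alpha(1-\rho_\alpha)}$ and $\tau_x=r_\alpha/\theta_\alpha$. The *overlap statistic* of the snapshots $S_1,\dots,S_k$ is
$$
\mathcal T=\Big[\tbinom k2L\sigma^2\Big]^{-1/2}\sum_{a<b}\ \sum_x\tau_x\,\chi_x(S_a)\chi_x(S_b).
$$

**Theorem 1 (snapshots).** *If $k/\sqrt L\to\kappa\in[0,\infty]$, then*
$$
d_{\rm TV}\big(Q_k,P^{\otimes k}\big)\longrightarrow\operatorname{erf}\Big(\frac{\kappa\,\sigma(t)}4\Big).
$$
*For $0<\kappa<\infty$, the limit is attained by the test $\mathcal T>s/2$, where $s=\kappa\sigma/\sqrt2$.*

**Theorem 2 (charge).** *If $k/L\to\kappa\in[0,\infty]$, then*
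$$
d_{\rm TV}\big(\mathbb E[\pi_U^{\otimes k}],\pi^{\otimes k}\big)\longrightarrow d_{\rm TV}\Big(\mathcal N(0,1),\ \mathcal N\big(0,1+\kappa\,w/v\big)\Big),
$$
*where the right side means $1$ for $\kappa=\infty$.*

**Proposition 3 (known noise).** *There is a constant $C=C(\theta,t)$ such that $\mathbb E\,d_{\rm TV}(p_U,P)\ge1-CL^{-1/8}$.*

For the last result, a *free-fermion run* prepares a Slater determinant on the $L$ sites, with any particle number. It then evolves this state with $U(t)$ and measures the occupations of an orthonormal single-particle basis. The input and the basis may depend on all earlier outcomes.

**Theorem 4 (adaptive protocols).** *There is a universal constant $C$ with the following property. For all $L\ge2$, all $t\in[0,\infty]$ and every protocol of $k$ free-fermion runs, the records obtained with frozen and with resampled noise satisfy*
$$
d_{\rm TV}\le Ck\sqrt{\frac{\log L}{L}}.
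$$
*At $t=\infty$, the same bound holds if each output is subjected to an arbitrary single-copy measurement with finitely many outcomes.*

The distances in Theorems 1 and 2 are nondecreasing in $k$. It therefore suffices to prove these theorems for $0<\kappa<\infty$. Outside Sec. 6, the constants $c,C>0$ may depend on $\theta,t,\kappa$, and $L$ is assumed large.

### 2.3. Gaussian states and concentration

We use three standard properties of the state; see Ref. [13] for Gaussian states and their measurement.

**(G1)** The law of $U$ is invariant under conjugation, and $\mathsf K=U(m_A)\times U(m_B)$ fixes $\Gamma(0)$. We may therefore write
$$
\Gamma=(V_A\oplus V_B)\,\Gamma^0\,(V_A\oplus V_B)^\dagger .
$$
Here $V_A,V_B$ are Haar distributed, the three matrices are independent, and $\Gamma^0_A,\Gamma^0_B$ are diagonal. We denote the average over $V_A,V_B$ by $\mathbb E_{\mathsf K}$. In particular, $P$ is uniform on each charge sector $\Omega_n=\{S:|S\cap A|=n\}$.

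**(G2)** Let $\lambda_1,\dots,\lambda_M$ be the eigenvalues of $\Gamma_A$. The reduced state of $A$ is a mixture of Slater determinants, in which the set $T$ of occupied eigenmodes contains each $i$ independently with probability $\lambda_i$. The same holds for $B$, whose eigenvalues are the $1-\lambda_i$ up to zeros.

**(G3)** Given the outcome $S_A=S\cap A$, the state of $B$ is a Slater determinant $V_B\phi$, where $\phi$ depends only on $\Gamma^0$, $V_A$ and $S_A$.

The global phase of $U$ plays no role, so we may regard $U$ as Brownian motion on $SU(L)$. With the Hilbert–Schmidt metric, this group has Ricci curvature $L/2$. By the Bakry–Émery theorem, the law $\mu$ of $U$ satisfies a logarithmic Sobolev inequality with constant $C/L$, uniformly in $t$ [14, Ch. 5]. Thus every real $1$-Lipschitz function obeys
$$
\mu\big(|f-\mathbb Ef|>u\big)\le2e^{-cLu^2}.\tag{1}
$$
By the Otto–Villani theorem [15], any law $\nu$ can also be coupled to $\mu$ so that
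$$
\mathbb E\,{\rm dist}(U,U')^2\le\frac CL\,{\rm KL}(\nu\|\mu).\tag{2}
$$
The constants in (1) and (2) are universal. If $f$ has bounded derivative, then ${\rm tr}f(\Gamma_A)$ is $O(\sqrt L)$-Lipschitz, so it has sub-Gaussian fluctuations of order one.

## 3. Charge measurements

Write $\bar n=M\rho_A$, and set
$$
\delta={\rm tr}\,\Gamma_A-\bar n,\qquad v_L=\mathbb E\sum_i\lambda_i(1-\lambda_i),\qquad I=\big\{n:|n-\bar n|\le\sqrt L\log L\big\}.
$$
Appendix A shows that $v_L=Lv+o(L)$ and $\delta\Rightarrow\mathcal N(0,w)$. The next lemma, proved in Appendix B, says that the noise essentially shifts the charge distribution by $\delta$.

**Lemma 5.** *There is an event $\mathcal E$, depending only on the $\lambda_i$, with $\mathbb P(\mathcal E^c)\le 2e^{-cL^{0.02}}$, such that the following hold uniformly on $\mathcal E$ and for $n\in I$.*

*(a) We have $|\delta|+\big|\sum_i\lambda_i(1-\lambda_i)-v_L\big|\le CL^{0.01}$. Moreover, $\pi_U(n)\ge e^{-C\log^2L}$ and $\pi_U(I^c)+\pi(I^c)\le e^{-c\log^2L}$.*

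*(b) With $\xi_n=(n-\bar n)/v_L$, we have $\pi_U(n)/\pi(n)=1+\delta\,\xi_n+O(L^{-0.9})$.*

*(c) In (G2), $\mathbb P\big(i\in T\,\big|\,|T|=n\big)=\lambda_i+o(1)$, uniformly in $i$.*

**Proof of Theorem 2.** Draw $n_1,\dots,n_k$ from $\pi^{\otimes k}$, independently of $U$. All of them lie in $I$ with probability tending to one. The variable $n-\bar n$ has variance $v_L+O(1)$ and fourth moment $O(L^2)$, so
$$
Z_L=\frac1{\sqrt{kv_L}}\sum_a(n_a-\bar n)\Rightarrow\mathcal N(0,1).
$$

Let $\epsilon(n)$ be the remainder in Lemma 5(b), extended by zero outside $I$. Both $\pi_U$ and $\pi$ are normalized and $\xi_n$ is centred, so the $\pi$-mean of $\epsilon$ is smaller than any power of $1/L$. Its variance is $O(L^{-1.8})$. Hence $\sum_a\epsilon(n_a)\to0$ in probability. Expanding the logarithm to second order gives
$$
\prod_a\frac{\pi_U(n_a)}{\pi(n_a)}=\exp\Big[\delta\sqrt{\kappa/v}\;Z_L-\frac{\kappa\delta^2}{2v}+o_{\mathbb P}(1)\Big].
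$$

The left side has mean one, and so does its limit in law. It is therefore uniformly integrable, and we may truncate it and pass to the limit in the average over $U$. Averaging $\exp[\delta\sqrt{\kappa/v}\,z-\kappa\delta^2/(2v)]$ over $\delta\sim\mathcal N(0,w)$ gives the density of $\mathcal N(0,1+\kappa w/v)$ with respect to $\mathcal N(0,1)$ at $z$. This proves the theorem. ∎

## 4. Random Slater determinants

Consider real functions on the $n$-element subsets of $m$ sites, with the norm $\|\cdot\|$ of $L^2$ of the uniform measure. This space is the orthogonal sum of subspaces $J_j$, $0\le j\le\min(n,m-n)$. The elements of $J_j$ are uniquely written as
$$
f=\sum_{|T|=j}a_T\prod_{x\in T}\eta_x,\qquad\text{with}\quad\sum_{x\notin T'}a_{T'\cup\{x\}}=0\ \text{ for all }|T'|=j-1.\tag{3}
$$
The $J_j$ are inequivalent, absolutely irreducible representations of the permutation group, of dimensions $h_j=\binom mj-\binom m{j-1}$; see Ref. [16].

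In this section, $\Gamma$ is a Haar-random projection of rank $n$ in $\mathbb C^m$, and $p(S)=\det\Gamma_S$. We write $g_f=\sum_Sp(S)f(S)$, $D=\binom mn$ and $N=(n+1)(m-n+1)/(m+1)$. Norms $\|\cdot\|_q$ refer to the randomness of $\Gamma$.

**Lemma 6.** *(a) For any $S,S'$,*
$$
D^2\,\mathbb E\,p(S)p(S')=\frac N{1+|S\setminus S'|}.
$$

*(b) For $f\in J_j$, we have $\|g_f\|_2^2=\|f\|^2\big/\binom{m+1}j$.*

*(c) If $\varepsilon m\le n\le(1-\varepsilon)m$, $j\ge1$, $f\in J_j$ and $q\ge2$, then*
$$
\|g_f\|_q\le\Big(\frac{e^2\,qj}{\varepsilon^2m}\Big)^{j/2}\|f\|.
$$

Second moments like (a) are standard in fermion sampling [17]. The proof of (c) follows the iterated-gradient idea of Refs. [18, 19], with an additional gain because every derivative is an eigenfunction of the Laplacian.

**Proof.** (a) Let $G$ be an $n\times m$ matrix of independent standard complex Gaussians. Its row space is Haar distributed and independent of $GG^\dagger$. If $G_S$ consists of the columns in $S$, then
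$$
|\det G_S|^2=\det(GG^\dagger)\,p(S).\tag{4}
$$
By Gram–Schmidt, $|\det G_S|^2$ is a product of independent Gamma variables of shapes $1,\dots,n$. For $\det GG^\dagger$ the shapes are $m-n+1,\dots,m$.

Put $d=|S\setminus S'|$ and orthogonalize the common columns first. This gives
$$
\mathbb E|\det G_S|^2|\det G_{S'}|^2=(d!)^2\prod_{r=d+1}^nr(r+1)=\frac{n!\,(n+1)!}{d+1}.
$$
Dividing by $\mathbb E\det(GG^\dagger)^2=\prod_{r=m-n+1}^mr(r+1)$ proves (a).

(b) The kernel $(1+|S\setminus S'|)^{-1}$ commutes with permutations, so it acts on $J_j$ as a scalar. Apply it to $f_*=\prod_{l=1}^j(\eta_{2l-1}-\eta_{2l})\in J_j$, at a point where $f_*=1$. If $l$ of the pairs are flipped and $r$ other particles are moved, the distance is $r+l$. The scalar is therefore
$$
\sum_r\binom{n-j}r\binom{m-n-j}r\sum_l\binom jl\frac{(-1)^l}{r+l+1}=\frac{j!\,(m+1-j)!}{(n+1)!\,(m+1-n)!}.
$$
Here the inner sum equals $r!\,j!/(r+j+1)!$, and the outer sum is then Vandermonde's identity. Multiplying by $N/D$ proves (b).

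(c) Let $\mathcal H_r$ consist of the linear combinations $g$ of $r\times r$ minors of an $m\times m$ matrix that satisfy $\sum_x\partial_{xx}g=0$. Each derivative $\partial_{xy}$ with respect to a matrix entry maps $\mathcal H_r$ into $\mathcal H_{r-1}$. By Wick's theorem and (3),
$$
g_f=\sum_Ta_T\det\Gamma_T\in\mathcal H_j .
$$

Let $Y$ run over an orthonormal basis of Hermitian matrices. Let $\partial_Y$ be the derivative along $\Gamma\mapsto e^{iuY}\Gamma e^{-iuY}$, and put $\Delta=\sum_Y\partial_Y^2$. Writing $g'$ and $g''$ for the ordinary differentials, we have
$$
\Delta g=-\sum_Yg'\big([Y,[Y,\Gamma]]\big)-\sum_Yg''\big([Y,\Gamma],[Y,\Gamma]\big).
$$
Take $g\in\mathcal H_r$. Since $\sum_Y[Y,[Y,\Gamma]]=2m\Gamma-2({\rm tr}\,\Gamma)\mathbf 1$ and $g'(\mathbf 1)=0$, the first term equals $-2mr\,g$.

Minors satisfy $\partial_{xy}\partial_{zw}g=-\partial_{xw}\partial_{zy}g$. Together with $\sum_YY_{xy}Y_{zw}=\delta_{xw}\delta_{yz}$, this gives, for any matrices $a,b,c,d$,
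$$
\sum_Yg''(aYb,\,cYd)=-g''(ad,\,cb).
$$
The second term is thus $2g''(\Gamma,\Gamma)-2g''(\mathbf 1,\Gamma^2)=2r(r-1)g$. We conclude that
$$
\Delta g=-2r(m-r+1)\,g,\qquad g\in\mathcal H_r.\tag{5}
$$

Now let $F$ be a vector with components in $\mathcal H_r$, where $1\le r\le m/2$. Let $\partial F$ be the vector of all its first derivatives. The map $Y\mapsto i[Y,\Gamma]$ contracts the Hilbert–Schmidt norm, so $\sum_Y|\partial_YF|^2\le|\partial F|^2$. Integrating (5) by parts against $|F|^{q-2}\bar F$ gives
$$
rm\,\mathbb E|F|^q\le(q-1)\,\mathbb E\big[|F|^{q-2}|\partial F|^2\big].
$$
By Hölder's inequality, $\|F\|_q\le\sqrt{q/(rm)}\,\|\partial F\|_q$.

Apply this successively for $r=j,j-1,\dots,1$. The last derivative is constant, with $|\partial^jg_f|^2=(j!)^2\sum_Ta_T^2$. Hence
$$
\|g_f\|_q^2\le(q/m)^j\,j!\sum_Ta_T^2 .
$$
By irreducibility, $\|f\|^2/\sum_Ta_T^2$ is constant on $J_j$. Its value at $f_*$ is
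$$
\frac{n!}{(n-j)!}\cdot\frac{(m-n)!}{(m-n-j)!}\cdot\frac{(m-2j)!}{m!}\ge\Big(\frac{\varepsilon}{e}\Big)^{2j},
$$
where we used $n!/(n-j)!\ge(n/e)^j$. With $j!\le j^j$, this proves (c). ∎

## 5. Occupation snapshots

Throughout this section, $k/\sqrt L\to\kappa\in(0,\infty)$ and $s=\kappa\sigma/\sqrt2$.

### 5.1. Decomposition of the likelihood

For $U\in\mathcal E$ and $n\in I$, let $R^n$ be the density of $p_U(\,\cdot\,|\Omega_n)$ with respect to the uniform measure on $\Omega_n$. In all other cases put $R^n=1$. Let $R=R_U$ be the function equal to $R^n$ on each $\Omega_n$. Then $R_UP$ is a probability law whose charge distribution is exactly $\pi$.

By Lemma 5, $\sum_n\big(\sqrt{\pi_U(n)}-\sqrt{\pi(n)}\big)^2=O(L^{-0.9})$ on $\mathcal E$. This squared Hellinger distance is subadditive under products, and $k\,\pi(I^c)\to0$. Consequently,
$$
\mathbb E\,d_{\rm TV}\big(p_U^{\otimes k},(R_UP)^{\otimes k}\big)\to0.\tag{6}
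$$

The sector $\Omega_n$ is a product of two sets of the kind considered in Sec. 4. For $n\in I$, both fillings stay away from $0$ and $1$, because $t>0$. Let $R^n_{ij}$ be the component of $R^n$ in $J_i\otimes J_j$, where $i$ refers to $A$ and $j$ to $B$. A dot denotes summation over an index. For example, $R^n_{\cdot0}$ is the marginal density on $A$.

**Lemma 7.** *Uniformly on $\mathcal E$, in $n\in I$ and in $j\ge0$,*
$$
\mathbb E_{\mathsf K}\|R^n_{\cdot j}\|^2\le C,\qquad\mathbb E_{\mathsf K}\|R^n_{j\cdot}\|^2\le C.
$$

**Proof.** Let $T,T'$ be independent sets of eigenmodes as in (G2), each conditioned to have size $n$. Lemma 6(a), applied to the transpose of $V_A$, gives
$$
\mathbb E_{\mathsf K}\|R^n_{\cdot0}\|^2=N\;\mathbb E\,\frac1{1+|T\setminus T'|},\qquad N\le L.
$$
Without the conditioning, $|T\setminus T'|$ is a sum of independent Bernoulli variables with mean $\sum_i\lambda_i(1-\lambda_i)\ge cL$. It falls below half its mean with exponentially small probability. The conditioning multiplies this probability by at most $\pi_U(n)^{-2}\le e^{C\log^2L}$. Thus $\mathbb E_{\mathsf K}\|R^n_{\cdot0}\|^2\le C$.

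By (G3),
$$
R^n(S_A,S_B)=R^n_{\cdot0}(S_A)\,R^n(S_B|S_A).\tag{7}
$$
Given $\Gamma^0$, $V_A$ and $S_A$, the last factor is the density of a Haar-random Slater determinant. Summing Lemma 6(b) over an orthonormal basis of $J_j$ shows that its $J_j$ component has mean squared norm $h_j/\binom{m_B+1}j\le1$. This proves the first bound. The second follows by exchanging the blocks. ∎

**Proof of Proposition 3.** For a Gamma variable $g_r$ of shape $r$, put $c_r=\mathbb E\sqrt{g_r/r}=\exp[-1/(8r)+O(r^{-2})]$. For a Haar-random Slater determinant with filling bounded away from $0$ and $1$, Eq. (4) gives
$$
\mathbb E\sqrt{Dp(S)}=\prod_{r=1}^nc_r\Big/\prod_{r=m-n+1}^mc_r\le Cm^{-1/8}.
$$
By (7) and Jensen's inequality, the average of $\sqrt{R^n}$ over $\Omega_n$ and $\mathsf K$ is at most $CL^{-1/8}$, on $\mathcal E$ and for $n\in I$. Now use
$$
1-d_{\rm TV}(p_U,P)\le\sum_S\sqrt{p_U(S)P(S)},\qquad \sum_n\sqrt{\pi_U(n)\pi(n)}\le1.
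$$
The contributions of $\mathcal E^c$ and $I^c$ are negligible by Lemma 5. ∎

### 5.2. The overlap of two noise realizations

Let $U'$ be an independent copy of $U$, and mark the associated quantities by primes. The second moment of the likelihood ratio is governed by
$$
X=\langle R,R'\rangle_P=\sum_n\pi(n)\,\langle R^n,R'^{\,n}\rangle\ge0.
$$

**Lemma 8.** $\sqrt L\,(X-1)\Rightarrow\mathcal N(0,\sigma^2)$.

**Proof.** We may assume $U,U'\in\mathcal E$.

*Components of degree at least two.* Given $\Gamma^0$, the law of $R^n$ is invariant under permutations within each block. By Schur's lemma, distinct components $R^n_{ij}$ are uncorrelated, and each nonconstant one has scalar covariance on $J_i\otimes J_j$. Hence, by Lemma 7,
$$
\mathbb E_{\mathsf K}\Big(\sum_{i+j\ge2}\langle R^n_{ij},R'^{\,n}_{ij}\rangle\Big)^2
=\sum_{i+j\ge2}\frac{\mathbb E_{\mathsf K}\|R^n_{ij}\|^2\;\mathbb E_{\mathsf K}\|R'^{\,n}_{ij}\|^2}{h^A_ih^B_j}=O(L^{-2}).
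$$
We used $h_1=m-1$ and $\sum_{j\ge2}h_j^{-1}=O(m^{-2})$. The latter follows from the explicit values of $h_2,h_3$ and from $h_j\ge\binom mj/m$. After averaging over $n$, these components contribute $O_{\mathbb P}(1/L)$ to $X$.

*Components of degree one.* Let $\rho=n/m_A$ and $d_x=p_U(\eta_x=1\,|\,\Omega_n)-\rho$. The uniform measure has covariance $\rho(1-\rho)(m_A\delta_{xy}-1)/(m_A-1)$, which gives
$$
\langle R^n_{10},R'^{\,n}_{10}\rangle=\frac{m_A-1}{m_A\,\rho(1-\rho)}\sum_{x\in A}d_xd'_x.
$$
Here $d_x=(V_AE^nV_A^\dagger)_{xx}$, where $E^n$ is diagonal and traceless. By Lemma 5(c), $E^n$ differs from the traceless part of $\Gamma^0_A$ by $o(1)$ in operator norm.

For traceless Hermitian $m\times m$ matrices $E,E'$ and independent Haar unitaries $V,V'$, the second-order Haar integral gives
$$
\mathbb E\Big(\sum_x(VEV^\dagger)_{xx}(V'E'V'^\dagger)_{xx}\Big)^2=\frac{(m-1)\,{\rm tr}E^2\,{\rm tr}E'^2}{(m^2-1)^2}\le\frac Cm\|E\|_{\rm op}^2\|E'\|_{\rm op}^2.
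$$
We can thus remove the dependence on $n$ at a cost $o_{\mathbb P}(L^{-1/2})$. The same argument applies to $B$. Therefore
$$
X-1=\sum_xa_xa'_x+o_{\mathbb P}(L^{-1/2}),\qquad a_x=\frac{\Gamma_{xx}-{\rm tr}\,\Gamma_\alpha/m_\alpha}{\sqrt{\rho_\alpha(1-\rho_\alpha)}}\quad(x\in\alpha).\tag{8}
$$

*The limit law.* Since ${\rm tr}\,\Gamma_\alpha(1-\Gamma_\alpha)=Lv+o_{\mathbb P}(L)$, the empirical variance of the spectrum of $\Gamma_\alpha$ tends to $r_\alpha\rho_\alpha(1-\rho_\alpha)$. Also, $\mathbb E\sum_x(VEV^\dagger)_{xx}^2={\rm tr}E^2/(m+1)$. Each $a_x$, and the norm $(\sum_{x\in\alpha}a_x^2)^{1/2}$, is an $O(1)$-Lipschitz function of $U$. Hence (1) gives, in probability,
$$
\sum_{x\in\alpha}a_x^2\to r_\alpha,\qquad\max_x|a_x|=O\big(\sqrt{\log L/L}\big).\tag{9}
$$

The law of $a'$ is unchanged by independent uniform permutations of the two blocks. We can therefore apply Hoeffding's combinatorial central limit theorem [20] in each block. For centred vectors of length $m$, it states that the randomly permuted scalar product is asymptotically normal, with variance $\sum a_x^2\sum a_x'^2/(m-1)$, provided
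$$
\frac{m\,\max a_x^2\,\max a_x'^2}{\sum a_x^2\,\sum a_x'^2}\to0.
$$
This condition follows from (9). The two variances add up, asymptotically, to $\sum_\alpha r_\alpha^2/m_\alpha=\sigma^2/L$. ∎

### 5.3. Control of rare realizations

Lemma 8 gives $X^k\Rightarrow e^{\kappa\sigma Z}$, with $Z$ standard normal. This limit has mean $e^{s^2}$. To pass to expectations, we must control atypical realizations.

For $H\ge1$, let $\mathcal G_H$ be the event that $U\in\mathcal E$ and
$$
\|R_{\cdot j}\|_P^2\le H(j+1)^2,\qquad\|R_{j\cdot}\|_P^2\le H(j+1)^2\qquad\text{for all }j\ge0.
$$
Components are taken sector by sector. Lemma 7 and Markov's inequality give $\mathbb P(\mathcal G_H^c)\le C/H+o(1)$. Let $\mathbb 1_H$ be the indicator that both $U$ and $U'$ lie in $\mathcal G_H$. By Cauchy–Schwarz, $X\mathbb 1_H\le HL^3$.

**Lemma 9.** *For every fixed $H$, $\ \limsup_L\mathbb E[X^k\mathbb 1_H]\le e^{s^2}$.*

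**Proof.** By Lemma 8, it suffices to show that $\mathbb E[X^{2k}\mathbb 1_H]$ stays bounded. Write
$$
X-1=\sum_{j\ge1}Y_j,\qquad Y_j=\langle R_{\cdot j},R'_{\cdot j}\rangle_P+\langle R_{j0},R'_{j0}\rangle_P.
$$
By Lemma 6, in either block and for all $n\in I$, we have $\|g_f\|_q\le\beta_j(q)\|f\|$ on $J_j$, with
$$
\beta_j(q)=(C_0qj/L)^{j/2}.
$$
For $q=2$ we may alternatively take $\beta_j=2^{-j/2}$, because $\binom{m+1}j\ge2^j$ for $j\le m/2$.

Condition on $U'$, $\Gamma^0$ and $V_A$. By (7), the first term of $Y_j$ is an average over $n$ and $S_A$ of $R^n_{\cdot0}(S_A)\,g_f$, where $f=R'^{\,n}_{\cdot j}(S_A,\cdot)\in J_j$. Each $g_f$ is evaluated on a Haar-random Slater determinant of $B$. The inequalities of Minkowski and Cauchy–Schwarz bound the $L^q$ norm of this term over $V_B$ by
$$
\beta_j(q)\,\|R_{\cdot0}\|_P\,\|R'_{\cdot j}\|_P.
$$
Neither norm on the right depends on $V_B$. Similarly, (G2) bounds the $L^q$ norm of the second term over $V_A$ by $\beta_j(q)\|R'_{j0}\|_P$. It follows that
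$$
\|Y_j\mathbb 1_H\|_q\le2H(j+1)\,\beta_j(q).\tag{10}
$$

Split $X-1=Y_{\rm low}+Y_{\rm high}$ according to whether $j\le L^{1/4}$. For $2\le q\le2k$ and $j\le L^{1/4}$, we have $C_0qj/L\le1/4$. Summing (10) gives
$$
\|Y_{\rm low}\mathbb 1_H\|_q\le CH\sqrt{q/L},\qquad1\le q\le2k.
$$

For $j>L^{1/4}$, choose $q_j=\max\{2,\,L/(2C_0j)\}$. In both cases (10) holds with $\beta_j=2^{-j/2}$. By Markov's inequality,
$$
\mathbb P\Big(|Y_j|\mathbb 1_H>2H(j+1)2^{-j/4}\Big)\le2^{-jq_j/4}\le2^{-L/(8C_0)}.
$$
Thus $|Y_{\rm high}|\mathbb 1_H\le1/L$, except on an event of probability at most $e^{-cL}$. On that event we use $X\mathbb 1_H\le HL^3$. The binomial theorem now gives
$$
\mathbb E[X^{2k}\mathbb 1_H]\le(HL^3)^{2k}e^{-cL}+\Big(1+\frac1L\Big)^{2k}\sum_{q=0}^{2k}\frac{q^{q/2}}{q!}\Big(\frac{2CHk}{\sqrt L}\Big)^q.
$$
The first term vanishes because $k\log L=o(L)$. The second is bounded because $\sum_qx^qq^{q/2}/q!$ converges for every $x$. ∎

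### 5.4. The optimal test

Appendix C shows that
$$
\mathcal T\Rightarrow\mathcal N(0,1)\ \text{ under }P^{\otimes k},\qquad\mathcal T\Rightarrow\mathcal N(s,1)\ \text{ under }Q_k.\tag{11}
$$
This one statistic already accounts for the whole second moment $e^{s^2}$, and therefore determines the likelihood ratio. The same principle underlies small subgraph conditioning [21].

**Proof of Theorem 1.** Define
$$
\Lambda_H(S_1,\dots,S_k)=\mathbb E\Big[\mathbb 1_{\mathcal G_H}\prod_aR_U(S_a)\Big].
$$
Its second moment under $P^{\otimes k}$ equals $\mathbb E[X^k\mathbb 1_H]$. By (6), the measures $\Lambda_HP^{\otimes k}$ and $Q_k$ differ by at most $C/H+o(1)$ in $\ell^1$.

Put $\ell_b(z)=\min\{e^{sz-s^2/2},b\}$. Expanding the square and using Lemma 9 and (11), we obtain
$$
\limsup_L\ \mathbb E_{P^{\otimes k}}\big(\Lambda_H-\ell_b(\mathcal T)\big)^2\le e^{s^2}-2\,\mathbb E\,\ell_b(Z+s)+\mathbb E\,\ell_b(Z)^2+\frac{Cb}H.
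$$
Let $H\to\infty$ and then $b\to\infty$. Both expectations on the right tend to $e^{s^2}$, so the bound tends to zero. Hence
$$
d_{\rm TV}(Q_k,P^{\otimes k})\to\tfrac12\,\mathbb E\big|e^{sZ-s^2/2}-1\big|=\operatorname{erf}\Big(\frac s{2\sqrt2}\Big)=\operatorname{erf}\Big(\frac{\kappa\sigma}4\Big).
$$
By (11), the event $\mathcal T>s/2$ attains this limit. ∎

## 6. Other initial states and adaptive measurements

We now prove Theorem 4. All constants in this section are universal, and we may assume $t>0$. The idea is that one run reveals only $O(\log L)$ bits about the noise, whereas order $L$ bits are needed to change the prediction for the next run appreciably.

### 6.1. A single run

Fix an input and a measurement. Let $p_U(\omega)$ be the law of the outcome, and put $\bar p=\mathbb E\,p_U$ and $\Theta=(L+1)^5$.

**Lemma 10.** *For each run allowed in Theorem 4:*

*(a) the map $U\mapsto\sqrt{p_U}\in\ell^2$ is $1$-Lipschitz;*

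*(b) $\mathbb E\sum_\omega p_U(\omega)\,\mathbb 1\{p_U(\omega)>\Theta\bar p(\omega)\}\le2/L$.*

**Proof.** (a) For any measurement and pure states $\psi,\psi'$, the outcome laws satisfy $\|\sqrt p-\sqrt{p'}\|_2\le\|\psi-\psi'\|$, whatever the phases of the states. Under a single-particle generator $Y$, a Slater determinant moves, up to a phase, at speed $\|(1-\Gamma)Y\Gamma\|_{\rm HS}\le\|Y\|_{\rm HS}$. This proves (a).

(b) By conjugation invariance, we may take the input to be a domain wall with $M$ particles. The cases $M=0,L$ are trivial. In a free-fermion run, $p_U(\omega)=|\langle\phi_\omega|\psi\rangle|^2$, where both states are Slater determinants. We claim that
$$
\mathbb E_{\mathsf K}\,p_U(\omega)^2\le(L+1)^2\big(\mathbb E_{\mathsf K}\,p_U(\omega)\big)^2.\tag{12}
$$

By continuity, we may assume that the two occupied subspaces are graphs of linear maps $Z,Z':\mathbb C^A\to\mathbb C^B$. Up to a factor of $\mathsf K$-invariant modulus, the overlap is $\det(1+Y)$, where $Y=Z'^\dagger V_BZV_A^\dagger$.

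Let $e_a$ be the elementary symmetric functions of the eigenvalues. Let $s_{ab}=e_ae_b-e_{a+1}e_{b-1}$ be the Schur function with two columns of lengths $a\ge b$. The dual Cauchy identity [22] reads
$$
\det(1+Y)^2=\sum_{a\ge b\ge0}(a-b+1)\,s_{ab}(Y).
$$
The terms are matrix coefficients of inequivalent irreducible representations of $\mathsf K$, and only $a\le\min(m_A,m_B)$ contributes. Schur orthogonality gives
$$
\mathbb E_{\mathsf K}|\det(1+Y)|^4=\sum_{a\ge b}(a-b+1)^2\,\frac{s_{ab}(Z^\dagger Z)\,s_{ab}(Z'^\dagger Z')}{s_{ab}(\mathbf 1_{m_A})\,s_{ab}(\mathbf 1_{m_B})},
$$
$$
\mathbb E_{\mathsf K}|\det(1+Y)|^2=\sum_a\frac{e_a(Z^\dagger Z)\,e_a(Z'^\dagger Z')}{\binom{m_A}a\binom{m_B}a}.
$$
On positive matrices, $0\le s_{ab}\le e_ae_b$. Moreover,
$$
s_{ab}(\mathbf 1_m)=\binom ma\binom mb\frac{(m+1)(a-b+1)}{(a+1)(m-b+1)}\ge\binom ma\binom mb\frac{a-b+1}{m+1}.
$$
These bounds prove (12).

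The charge sectors carry inequivalent irreducible representations of $\mathsf K$. Hence $\mathbb E_{\mathsf K}|\psi\rangle\langle\psi|$ is maximally mixed within each sector, with weights $\pi_U(n)$. By Markov's inequality, $\pi_U(n)\le(L+1)^2\pi(n)$ for all $n$, except with probability at most $1/(L+1)$. When these inequalities hold, $\mathbb E_{\mathsf K}p_U\le(L+1)^2\bar p$, and (12) gives
$$
\sum_\omega\mathbb E_{\mathsf K}\big[p_U\mathbb 1\{p_U>\Theta\bar p\}\big]\le\sum_\omega\frac{\mathbb E_{\mathsf K}\,p_U^2}{\Theta\bar p}\le\frac{(L+1)^4}\Theta=\frac1{L+1}.
$$
This proves (b) for free-fermion runs.

At $t=\infty$, the vectors $\psi\otimes\psi$ span an irreducible representation of $U(L)$. Thus $\mathbb E(|\psi\rangle\langle\psi|)^{\otimes2}$ is a multiple of a projection. By Lemma 6(a) with $S=S'$, the multiple is $N/D^2\le(L+1)/D^2$. Every measurement therefore satisfies $\mathbb E\,p_U^2\le(L+1)\bar p^2$, and (b) follows in the same way. ∎

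Define the capped law $p_U^*=\min\{p_U,4\Theta\bar p\}$.

**Lemma 11.** *If a law $\nu$ has density at most $e^K$ with respect to $\mu$, then*
$$
\sum_\omega\sqrt{\bar p(\omega)\;\mathbb E_\nu\,p^*_U(\omega)}\ge1-\frac{C(K+1)}L.
$$

**Proof.** Write $p^\nu=\mathbb E_\nu p_U$ and $p^*=\mathbb E_\nu p_U^*$. Couple $\nu$ to $\mu$ as in (2). Lemma 10(a) and the convexity of the squared Hellinger distance give $\|\sqrt{p^\nu}-\sqrt{\bar p}\|_2^2\le CK/L$.

The function $F(U)=\|(\sqrt{p_U}-\sqrt{\Theta\bar p})_+\|_2$ is $1$-Lipschitz, and $\mathbb E_\mu F^2\le2/L$ by Lemma 10(b). The same coupling gives $\mathbb E_\nu F^2\le C(K+1)/L$. Since $p_U-p_U^*\le4(\sqrt{p_U}-\sqrt{\Theta\bar p})_+^2$, we obtain
$$
\|\sqrt{p^\nu}-\sqrt{p^*}\|_2^2\le1-\sum_\omega p^*(\omega)\le\frac{C(K+1)}L.
$$
The lemma follows from the identity $2\sum\sqrt{\bar p\,p^*}=1+\sum p^*-\|\sqrt{\bar p}-\sqrt{p^*}\|_2^2$. ∎

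### 6.2. A sequence of runs

**Proof of Theorem 4.** By conditioning on any private randomness, we may assume that the protocol is deterministic. For a history $h=(\omega_1,\dots,\omega_a)$, put
$$
P(h)=\prod_{l\le a}\bar p(\omega_l),\qquad Q^*(h)=\mathbb E\prod_{l\le a}p_U^*(\omega_l),\qquad\mathcal A_a=\sum_h\sqrt{P(h)Q^*(h)}.
$$
Each factor uses the setting selected by the preceding outcomes. Here $P$ is the law with resampled noise, and $Q^*$ is bounded above by the law with frozen noise.

Histories with $Q^*(h)<L^{-2}P(h)$ contribute at most $1/L$ to $\mathcal A_a$. For any other history of positive probability, the law $\nu$ proportional to $\prod_lp^*_U(\omega_l)\,d\mu$ has density at most $L^2(4\Theta)^a$. Lemma 11 then applies to the next run with $K\le Ck\log L$. Since $\mathcal A_a\le1$, it follows that
$$
\mathcal A_{a+1}\ge\mathcal A_a-\frac{Ck\log L}L.
$$
Starting from $\mathcal A_0=1$, we obtain $\mathcal A_k\ge1-Ck^2\log L/L$. The theorem follows from $d_{\rm TV}\le\sqrt{2(1-\mathcal A_k)}$. ∎

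## 7. Outlook

We have given an operational form to the quantum–classical agreement found in Ref. [1]. For the domain wall at fixed filling and positive time, with unknown frozen noise, it extends to every statistic of $o(L)$ charge measurements and of $o(\sqrt L)$ complete snapshots. The first detectable effect in the snapshots is a reproducible density pattern, of amplitude $L^{-1/2}$ per site. Its strength $r_\alpha$ can be read off from the classical process: it is the fraction by which the charge variance falls short of the binomial value.

Several questions remain open. We have not removed the logarithm in Theorem 4. Nor have we treated non-Gaussian inputs, or general single-copy measurements at finite time. Some restriction to single copies is necessary, since a swap test on two coherently stored copies detects the purity of the frozen-noise state in a bounded number of runs. It would also be interesting to determine the thresholds for the nearest-neighbour QSSEP, where the invariance (G1) is absent.

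## Appendix A. Moments of the charge

The classical charge increases at rate $(M-n)^2/L$ and decreases at rate $n(L-2M+n)/L$ [1]. The difference of the rates is $M^2/L-n$, which gives $\rho_A$ and $\rho_B$. Their sum is quadratic in $n$, so the variance obeys
$$
\partial_t{\rm Var}\,n=-\Big(2-\frac2L\Big){\rm Var}\,n+L\big[\gamma e^{-t}+2\gamma^2(1-e^{-t})^2\big].
$$
Hence ${\rm Var}\,n=Lv+o(L)$, with $v>0$ for $t>0$. At $t=\infty$, the same follows from the hypergeometric law. Since ${\rm Var}\,n=v_L+\mathbb E\delta^2$ and $\mathbb E\delta^2=O(1)$, we obtain $v_L=Lv+o(L)$.

The positivity of $r_\alpha$ follows from the identity
$$
\theta_\alpha\rho_\alpha(1-\rho_\alpha)-v=\gamma\Big[\theta_\alpha^2(1-e^{-t})^2+2\gamma e^{-t}\big(1-(1+t)e^{-t}\big)\Big].
$$

Itô's formula gives $d\delta=-\delta\,dt+d\mathcal M$, where $\mathcal M$ is a continuous martingale with
$$
d\langle\mathcal M\rangle=\frac2L\,{\rm tr}\,\Gamma_A(1-\Gamma_A)\,dt.
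$$
This rate is bounded, and it converges in probability to $2v(t)$ by (1). The martingale central limit theorem, applied to $\delta(t)=\int_0^te^{-(t-u)}d\mathcal M_u$, gives $\delta\Rightarrow\mathcal N(0,w)$. For $t=\infty$, apply the same argument to the stationary process on an interval of length $t_0$, and let $t_0\to\infty$ after $L\to\infty$.

## Appendix B. Proof of Lemma 5

For complex $|z|\le1/2$, put
$$
F(z)=\sum_i\log(1-\lambda_i+\lambda_ie^z),\qquad\Phi=\mathbb EF,\qquad G=F-\Phi.
$$
By (1), each $G(z)$ is sub-Gaussian at scale $O(1)$. Cauchy's formula bounds $\sup_{|z|\le1/4}|G|$ by twice the average of $|G|$ over the circle $|z|=1/2$. By Jensen's inequality, this supremum is also sub-Gaussian at scale $O(1)$. Let $\mathcal E$ be the event that it is at most $L^{0.01}$.

We have $G(0)=0$, $G'(0)=\delta$ and $G''(0)=\sum_i\lambda_i(1-\lambda_i)-v_L$. Cauchy's estimates give the first bound in (a). Hoeffding's inequality for independent Bernoulli variables then gives the bounds on $I^c$.

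For $n\in I$, we have $\xi_n=O(L^{-1/2}\log L)$. Fourier inversion gives
$$
\pi_U(n)=\frac1{2\pi}\int_{-\pi}^\pi e^{-nz}\prod_i(1-\lambda_i+\lambda_ie^z)\,dy,\qquad z=\xi_n+iy.
$$
Note that
$$
|1-\lambda+\lambda e^z|^2=(1-\lambda+\lambda e^{\xi_n})^2-2\lambda(1-\lambda)e^{\xi_n}(1-\cos y).
$$
On $\mathcal E$, the modulus of the integrand is therefore at most $\exp(C\log^2L-cLy^2)$. The range $|y|>L^{-0.48}$ contributes $O(e^{-cL^{0.04}})$.

In the remaining range, $|z|\le2L^{-0.48}$, and Taylor expansion gives
$$
e^{G(z)}=1+\delta z+O(L^{-0.94}),\qquad
e^{\Phi(z)-nz}=e^{-v_L(\xi_n^2+y^2)/2}\big(1+O(L^{-0.44})\big).
$$
Let $\pi_0(n)$ be the integral of $e^{\Phi(z)-nz}/2\pi$ over this range. It is deterministic, and
$$
\pi_0(n)\sim\frac{e^{-v_L\xi_n^2/2}}{\sqrt{2\pi v_L}}\ge e^{-C\log^2L}.
$$
The leading Gaussian is even in $y$. The term $i\delta y$ thus contributes only a relative error $O(L^{0.01-0.48-0.44})$. On $\mathcal E$, we conclude that
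$$
\pi_U(n)=\pi_0(n)\big(1+\delta\xi_n+O(L^{-0.9})\big).
$$
This completes (a). Now average over $U$, using $\mathbb E\delta=0$, $|\delta|\le L$ and the bound on $\mathbb P(\mathcal E^c)$. The result is $\pi(n)=\pi_0(n)(1+O(L^{-0.9}))$, which proves (b).

For (c), the probability of $\{i\in T,\ |T|=n\}$ is given by the same integral with the $i$-th factor replaced by $\lambda_ie^z$. The tail estimate is unchanged. In the central range, the integrand is multiplied by $\lambda_i+O(|z|)$. This proves (c). ∎

## Appendix C. Limit law of the overlap statistic

We use Hall's theorem [23, Theorem 1]. Let $O$ be a symmetric kernel, possibly depending on $k$, that is centred in each variable. Put $O_2(S,S')=\mathbb E_{S''}[O(S,S'')O(S',S'')]$. If $k\to\infty$ and
$$
\frac{\mathbb E\,O_2^2+k^{-1}\mathbb E\,O^4}{(\mathbb E\,O^2)^2}\to0,
$$
then for independent, identically distributed samples, $\sum_{a<b}O(S_a,S_b)$ is asymptotically normal with mean zero and variance $\binom k2\mathbb E\,O^2$.

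Sample either from $P$, or from $p_U$ at fixed $U$. Let $\bar\chi$ and $\Sigma$ be the mean and covariance of $\chi$, and let $\tau={\rm diag}(\tau_x)$. We need three facts. For $p_U$, they hold with probability tending to one.

*Covariance.* The matrix $\Sigma$ has bounded absolute row sums, and $\Sigma_{xy}=\delta_{xy}+o(1)$ uniformly. For $P$, permutation symmetry and ${\rm Var}\,n=O(L)$ show that all off-diagonal entries are $O(1/L)$. For $p_U$, use ${\rm Cov}(\eta_x,\eta_y)=\Gamma_{xx}\delta_{xy}-|\Gamma_{xy}|^2$ and $\sum_y|\Gamma_{xy}|^2\le1$. By (1), all entries of $\Gamma-\mathbb E\Gamma$ are $O(\sqrt{\log L/L})$, and $\mathbb E\Gamma$ is diagonal. In both cases,
$$
{\rm tr}(\tau\Sigma)^2=L\sigma^2(1+o(1)),\qquad{\rm tr}(\tau\Sigma)^4=O(L).
$$

*Fourth moments.* If $\|u\|_\infty\le1$, then $\mathbb E\langle u,\chi-\bar\chi\rangle^4\le CL^2$. For $p_U$, split $u$ into its positive and negative parts. For weights of one sign, Hadamard's inequality gives
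$$
\mathbb E\,e^{\sum_xu_x\eta_x}=\det\big(1+(e^{{\rm diag}(u)}-1)\Gamma\big)\le\prod_x\big(1+(e^{u_x}-1)\Gamma_{xx}\big).
$$
The sub-Gaussian bounds for independent Bernoulli variables therefore apply. For $P$, average over $U$. The conditional mean of $\langle u,\chi\rangle$ has fluctuations of order one by (1).

*Mean.* For $P$, we have $\bar\chi=0$. For $p_U$, we have $\bar\chi_x=a_x+O(|\delta|/L)$. Hence $\langle\bar\chi,\tau\bar\chi\rangle\to\sigma^2$ by (9).

Now take $O(S,S')=\langle\chi(S)-\bar\chi,\ \tau(\chi(S')-\bar\chi)\rangle$. Then $\mathbb E\,O^2\sim L\sigma^2$, while $\mathbb E\,O_2^2\le CL$ and $\mathbb E\,O^4\le CL^2$. Hall's theorem applies. The sum defining $\mathcal T$ equals
$$
\sum_{a<b}O(S_a,S_b)+(k-1)\sum_a\langle\tau\bar\chi,\chi(S_a)-\bar\chi\rangle+\binom k2\langle\bar\chi,\tau\bar\chi\rangle.
$$
The middle term has variance at most $Ck^3=o(k^2L)$, so it is negligible. After normalization, the last term is zero for $P$ and tends to $s$ for $p_U$. Averaging over $U$ proves (11). ∎
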